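\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\overline{T}}
\newcommand{\pf}{\noindent{\bf Proof.\ }}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{\bf Information flow on attractors:\\ sharp bounds and exact values}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Liang--Kleeman information flow vanishes in the absence of coupling. We study the converse, and the long-time average of the flow, for smooth deterministic systems with bounded trajectories. Let a receiver of dimension $k$ contract its own phase volume at mean rate $\kappa$. If the coupling is one-way and satisfies a rank condition of Kalman type, the average flow lies asymptotically between $\kappa/k$ and $\kappa$. Both bounds are sharp, and no hyperbolicity is needed. We then consider an ensemble attracted to a Sinai--Ruelle--Bowen measure of dimension $D$, and a receiver in chain form from which the whole state is observable. The average flow tends to $\kappa$ if and only if $k\le D$. For $k>D$ we find its limit in terms of $D$ and the Lyapunov exponents, provided that there are at most two distinct negative exponents or that the Kaplan--Yorke equality holds; otherwise we give two-sided bounds. All results hold in the given coordinates, with no genericity assumption. As an application, the flow from $x$ to $z$ in the R\"ossler system, which had been observed numerically to vanish, is proved to have a positive average.
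\end{abstract}

\maketitle

\section{Introduction}

Information flow is widely used to decide which parts of a system act on which. Granger causality\cite{Granger} and transfer entropy\cite{Schreiber} approach it through prediction. Liang and Kleeman\cite{LK05} instead derived it from the equations of motion, as the part of a component's entropy change that is due to another component. Liang\cite{Liang16} carried out the derivation in every dimension and proved the property of causality: no information flows from a variable into a component whose equation does not contain it. The same construction applies to groups of variables\cite{MH,Liang22}.

Two questions are left by this work. The first concerns the converse. The stated aim in \cite{Liang16} is that a vanishing flow should also indicate the absence of a cause. Yet in the R\"ossler system the flow from $x$ to $z$ was computed there to be insignificant, although $x$ enters the equation for $z$, and the matter was left for further study. The harmonic oscillator shows that some hypothesis is needed\cite{LY20}. The second question concerns the value of the flow. It is defined through an evolving density, and in a dissipative system this density collapses onto a set of volume zero. Is there a limiting value that belongs to the attractor, and what is it?

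Consider the system
\begin{equation}\label{eq:sys}
 \frac{dx}{dt}=F(x,y),\qquad \frac{dy}{dt}=G(x,y),\qquad x\in\R^k,\ y\in\R^m,\ n=k+m,
\end{equation}
with $k,m\ge1$ and a random initial state. Let $(X_t,Y_t)$ be the state at time $t$ and $p_t$ the density of $X_t$. The flow from the source $Y$ to the receiver $X$ is
\begin{equation}\label{eq:T}
 T_{Y\to X}=-E\Big[\frac1{p_t}\dv_x(Fp_t)\Big]=\frac{dH(X_t)}{dt}-E\dv_xF,
\end{equation}
where $H$ is entropy. Write $\Tb_{Y\to X}(t)$ and $\kappa_X(t)$ for the averages over $[0,t]$ of $T_{Y\to X}$ and of $-E\dv_xF$. For one-way coupling, $\kappa_X$ is minus the sum of the conditional Lyapunov exponents\cite{PC} when these exist.

Our answer to the first question is that, for one-way coupling satisfying a rank condition,
\begin{equation}\label{eq:introA}
 \frac{\kappa_X}{k}-o(1)\ \le\ \Tb_{Y\to X}\ \le\ \kappa_X+o(1).
\end{equation}
Thus such a cause is always detected when the receiver is dissipative, however weak the coupling. There is a companion inequality for mutual coupling (Theorem~\ref{thm:converse}).

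For the second question we assume that the ensemble is attracted to a Sinai--Ruelle--Bowen (SRB) measure, with dimension $D$, exponents $\lambda_1\ge\dots\ge\lambda_n$ and weakest contraction rate $\chi$. We also assume that the receiver is a chain, such as a forced oscillator or a cascade of filters, from which the whole state is observable. Then
\begin{equation}\label{eq:introB}
 \lim_{t\to\infty}\Tb_{Y\to X}=\kappa_X+\min\{0,\ (D-k)\chi,\ \lambda_1+\dots+\lambda_k\}
\end{equation}
in each of three cases: $k\le D$; there are at most two distinct negative exponents; or $D$ equals the Kaplan--Yorke dimension (Theorem~\ref{thm:main}). In the remaining case we obtain two-sided bounds.

For a steady state with a smooth density, $T_{Y\to X}=\kappa_X$ is immediate from (\ref{eq:T}). Formula (\ref{eq:introB}) shows how far this survives on a singular attractor. Baptista and Kurths\cite{BK} proposed a relation between Lyapunov exponents and a different quantity, the mutual information rate of two signals. Bianchi, Hackl and Yokomizo\cite{BHY} showed for linear Hamiltonian dynamics that the entropy of a generic subsystem grows at a sum of leading exponents. Prevalent observables are known to preserve the dimension of a measure\cite{SY,HK}. But a causal question concerns specified variables, and these cannot be replaced by generic ones.

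We use the motion itself in place of genericity. Observing $x$ at nearby times gives a family of different projections of the state, and all of them have nearly the same law. Ledrappier and Lindenstrauss\cite{LL} used this idea for measures invariant under the geodesic flow of a surface. Here we combine it with the nonlinear Loomis--Whitney inequality\cite{BCW,BB} to get (\ref{eq:introA}), which is an entropic relative of the estimates for averages along curves in \cite{Christ,TW}. For (\ref{eq:introB}) we use the restricted projection theorem of Gan, Guo and Wang\cite{GGW}, and we prove a mass estimate for evolving ensembles in terms of the partial dimensions of Ledrappier and Young\cite{LY}.

Section~\ref{sect:snag} fixes the setting and locates the difficulty. Section~\ref{sect:general} treats general receivers, section~\ref{sect:chain} chains, and section~\ref{sect:srb} SRB attractors. Each of the three ends with an application. Section~\ref{sect:summary} is a summary.

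\section{Why the closed formula is not enough}\label{sect:snag}

Throughout, $V=(F,G)$ is $C^\infty$, the initial density $\rho_0$ is $C^1$, and the forward orbits of its support stay in a compact set $\Omega$. We cut off $V$ outside a large ball containing $\Omega$. Let $\phi_t$ be the flow and $\psi_t$ its $x$-component. The state $Z_t=(X_t,Y_t)$ has law $\nu_t$ and density $\rho_t$. Constants $C,c>0$ are independent of $t\ge1$ and may change from line to line. By Gronwall's inequality,
\begin{equation}\label{eq:crude}
 \|\rho_t\|_{C^1}+\|p_t\|_{C^1}\le e^{Ct}.
\end{equation}
We say that a property of points holds {\it in the limit} if it holds almost everywhere for every weak limit point of $\nu_t$ as $t\to\infty$.

The two expressions in (\ref{eq:T}) agree because $\partial_tp_t=-\dv\int F\rho_t\,dy$, with a flux bounded by $Cp_t$; one differentiates $-\int(p_t+\eta)\log(p_t+\eta)$ over a ball and lets $\eta\to0$. If $F$ involves only some of the variables in $y$, then (\ref{eq:T}) is also the flow from those variables in the sense of \cite{Liang16,Liang22}. Averaging gives
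\begin{equation}\label{eq:avg}
 \Tb_{Y\to X}(t)=\kappa_X(t)+\frac{H(X_t)-H(X_0)}t .
\end{equation}

The first term is an ordinary time average. The second cannot be read off from a limit of $\nu_t$. The entropy $H(X_t)$ is bounded above, but it may decrease linearly, at a rate that depends on how $\nu_t$ projects at exponentially small scales. The one regularity that the ensemble never loses is smoothness in time.

\begin{prop}\label{prop:time}
For $0\le\theta\le1$, $\|\rho_{t+\theta}-\rho_t\|_{L^1}\le C\theta$. If $\tau$ is a random time in $[0,\eta]\subset[0,1]$, independent of $Z_0$, then
$H(X_{t+\tau})\le H(X_t)+C\eta t+C$.
\end{prop}
\pf The flow preserves $L^1$ distances, so the first norm equals $\|\rho_\theta-\rho_0\|_{L^1}\le C\theta$. Put ${\cal H}(g)=-\int g\log g$. For a sub-probability density $g\le e^{Ct}$ on a fixed ball,
\begin{equation}\label{eq:sub}
 -Ct\int g\ \le\ {\cal H}(g)\ \le\ C .
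\end{equation}
Let $p'$ be the density of $X_{t+\tau}$ and $g=\min(p_t,p')$, so that $\int(p_t-g)\le C\eta$. Then ${\cal H}(p')\le{\cal H}(g)+{\cal H}(p'-g)$ and ${\cal H}(p_t)\ge{\cal H}(g)+{\cal H}(p_t-g)-\log2$. Apply (\ref{eq:sub}) to $p'-g$ and $p_t-g$. \qed

\section{General receivers}\label{sect:general}

\subsection{Derivation}

For $z=(x,y)$ and small $\theta$, pull the velocity of the receiver back to time zero:
\[
 b_z(\theta)=[D_x\psi_\theta(z)]^{-1}F(\phi_\theta z)\in\R^k .
\]
Call the receiver {\it controllable at $z$} if $b_z(0),b_z'(0),b_z''(0),\dots$ span $\R^k$. These vectors are computed by differentiating the equations; the first two are $F$ and $(D_yF)G$. If $F$ does not depend on $y$, then $b_z$ is constant. If $F=Ax+Bu(y)$ with scalar $u$, then $b_z'(\theta)=e^{-A\theta}B\,\dot u(\theta)$. In that case the receiver is controllable wherever $\dot u\ne0$, provided $(A,B)$ satisfies Kalman's rank condition. For $k=1$ the condition says only that some time derivative of $x$ is nonzero.

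\begin{thm}\label{thm:LW}
If the receiver is controllable in the limit, then
\begin{equation}\label{eq:LWmain}
 kH(X_t)\ \ge\ (k-1)H(X_t|Y_t)-o(t).
\end{equation}
\end{thm}

The proof uses the nonlinear Loomis--Whitney inequality\cite{BCW}, in the uniform version of \cite{BB}, Theorem 1.3. Let $B_0,\dots,B_k:\R^{k+1}\to\R^k$ be smooth submersions near a point at which the kernels of their differentials span $\R^{k+1}$. Then this point has a neighborhood $Q$ such that
\[
 \int_Q\prod_{i=0}^k(f_i\circ B_i)^{1/k}\le C\prod_{i=0}^k\|f_i\|_{L^1}^{1/k}\qquad(f_i\ge0),
\]
and the same $Q$ and $C$ serve for all $C^2$-nearby maps. Let $U$ be a random point of $Q$ for which the entropies below are finite, and take for $f_i$ the density of $B_iU$. Jensen's inequality gives, as in \cite{CC},
\begin{equation}\label{eq:LWent}
 kH(U)\le\sum_{i=0}^kH(B_iU)+k\log C .
\end{equation}

\pf It suffices to argue along a sequence of times on which $\nu_t$ converges weakly to some $\nu$. Fix a small $\eta>0$. Below, $C_\eta$ may depend on $\eta$, while $C$ does not.

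Let $\Delta(z,\theta)=\det[b_z(\theta_1),\dots,b_z(\theta_k)]$. At a controllable $z$, some partial derivative of $\Delta$ in $\theta$, possibly of order zero, is nonzero at $\theta=0$. Hence $\Delta(z,\cdot)\ne0$ almost everywhere in a neighborhood of $0$. By Fubini's theorem we can fix one $\theta\in[0,\eta]^k$ for which the open set $\{z:\Delta(z,\theta)\ne0\}$ has $\nu$-measure greater than $1-\eta$. This set contains a compact $K$ with $\nu_t(K)>1-\eta$ for all large $t$ in the sequence.

For fixed $y$ consider
\[
 B_0(x,\tau)=x,\qquad B_i(x,\tau)=\psi_{\theta_i+\tau}(x,y),\quad 1\le i\le k .
\]
At $\tau=0$ their kernels are spanned by $(0,1)$ and $(-b_z(\theta_i),1)$, which form a basis when $z\in K$. So we can partition $K$ into finitely many cells, and choose $\eta_1\le\eta$, so that (\ref{eq:LWent}) applies, with a constant $C_\eta$, whenever $(x,y)$ is confined to one cell and $\tau$ to $[0,\eta_1]$.

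Let $\iota$ be the index of the cell containing $Z_t$, with $\iota=0$ outside $K$. Let $\tau$ be uniform on $[0,\eta_1]$ and independent of $Z_t$. Apply (\ref{eq:LWent}) to $U=(X_t,\tau)$ conditioned on $Y_t=y$ and $\iota=j\ne0$, and average over $y$. Since conditioning does not increase entropy,
\[
 (k-1)H(X_t|Y_t,\iota=j)\le\sum_{i=1}^kH(X_{t+\theta_i+\tau}|\iota=j)+C_\eta .
\]
For $j=0$, after multiplication by $P(\iota=0)<\eta$, the left side is at most $C$ and each entropy on the right is at least $-C\eta t-1$, by (\ref{eq:sub}). Averaging over $j$ and using $H(\iota)\le C_\eta$, we get
\[
 (k-1)H(X_t|Y_t)\le\sum_{i=1}^kH(X_{t+\theta_i+\tau})+C\eta t+C_\eta .
\]
By Proposition~\ref{prop:time} the right side is at most $kH(X_t)+C\eta t+C_\eta$. As $\eta$ is arbitrary, (\ref{eq:LWmain}) follows. \qed

\subsection{Properties}

\begin{thm}\label{thm:converse}
{\bf (Converse to the property of causality)} Suppose that $X$ is controllable in the limit.

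(a) If $k=1$, then $\Tb_{Y\to X}=\kappa_X+o(1)$.

(b) If $G$ does not depend on $x$, then $\kappa_X/k-o(1)\le\Tb_{Y\to X}\le\kappa_X+o(1)$.

(c) If $Y$, regarded as a receiver, is also controllable in the limit, then
\[
 \frac{\kappa_X+\kappa_Y}{n-1}-o(1)\ \le\ \Tb_{Y\to X}+\Tb_{X\to Y}\ \le\ \kappa_X+\kappa_Y+o(1).
\]
\end{thm}
\pf The upper bounds follow from (\ref{eq:avg}) and $H(X_t),H(Y_t)\le C$. Part (a) is then immediate from (\ref{eq:LWmain}). Liouville's formula gives $H(Z_t)=H(Z_0)-t(\kappa_X+\kappa_Y)$. In case (b) it also gives $H(Y_t)=H(Y_0)-t\kappa_Y$, so $H(X_t|Y_t)=-t\kappa_X+O(1)$. Insert this in (\ref{eq:LWmain}) and use (\ref{eq:avg}).

For (c), let $I_t$ be the mutual information of $X_t$ and $Y_t$. By (\ref{eq:avg}), $I_t=I_0+t(\Tb_{Y\to X}+\Tb_{X\to Y})$. Inequality (\ref{eq:LWmain}) says that $-H(X_t|Y_t)\le kI_t+o(t)$, and likewise $-H(Y_t|X_t)\le mI_t+o(t)$. Hence
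\[
 -H(Z_t)=-H(X_t|Y_t)-H(Y_t|X_t)-I_t\le(n-1)I_t+o(t).
\]
\qed

Remark 1: Both bounds in (b) are attained for every $k$. Consider the cascade of filters
\begin{equation}\label{eq:filter}
 \dot x_1=-a_1x_1+y_1,\qquad \dot x_i=-a_ix_i+x_{i-1}\quad(2\le i\le k),\qquad a_i>0 .
\end{equation}
Take all $a_i=a$. Let the source converge, at a rate greater than $a$, to a hyperbolic limit cycle on which $y_1=\cos t$. The receiver is controllable in the limit, and $X_t$ lies within $Ct^ke^{-at}$ of a smooth closed curve. Thus $H(X_t)\le-(k-1)at+o(t)$, and $\Tb_{Y\to X}\to a=\kappa_X/k$. On the other hand, $k$ independent scalar filters, driven by such cycles of distinct frequencies, form a controllable receiver with $\Tb_{Y\to X}\to\kappa_X$, by (a).

Remark 2: Controllability cannot be replaced by mere dependence of $F$ on $y$. With the same periodic source, let $\dot x=-(2+y_1)x$. Then $\kappa_X\to2$ and $H(X_t)=-2t+O(1)$, so $\Tb_{Y\to X}\to0$. Here the coupling term vanishes on the attractor.

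\subsection{Application---The R\"ossler system revisited}

Write $u_1,u_2,u_3$ for the variables called $x,y,z$ in \cite{Liang16}:
\[
 \dot u_1=-u_2-u_3,\qquad \dot u_2=u_1+au_2,\qquad \dot u_3=b+u_3(u_1-c),
\]
with $a=b=0.2$ and $c=5.7$. The rectangle $\{0\}\times[-10.7,-2.7]\times[0.028,0.034]$ is transverse to the flow and is mapped into itself by the return map; this is the computer-assisted Theorem 2 of \cite{CAPD}. Its forward orbit $\Omega$ is therefore compact, has interior points and contains no equilibrium.

\begin{corollary}
For every $C^1$ initial density supported in $\Omega$,
\[
 \Tb_{1\to2}=-a+o(1),\qquad \Tb_{1\to3}=c-\overline{u_1}+o(1)=b\,\overline{1/u_3}+o(1),
\]
where a bar denotes the average over the ensemble and over $[0,t]$. In particular $\liminf\Tb_{1\to3}>0$.
\end{corollary}
\pf If all time derivatives of $u_3$ vanish at a point, then $u_3$ is constant along its orbit, by analyticity. The third equation makes $u_1$ constant and the first makes $u_2$ constant, so the point is an equilibrium. The same conclusion holds for $u_2$. Hence Theorem~\ref{thm:converse}(a) applies to both variables, and each has $u_1$ as its only source. Finally, $u_3>0$ on $\Omega$, and the last equality follows by averaging $d\log u_3/dt=b/u_3+u_1-c$. \qed

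The numerical exponents $0.07$, $0$, $-5.39$ of \cite{Sprott}, whose sum is $a+\overline{u_1}-c$, give $\Tb_{1\to3}\approx5.5$ nats per unit time. The apparent vanishing in \cite{Liang16} is probably an effect of resolution. The bins used there have width $0.1$, while on the section $u_3$ varies by at most $0.006$.

\section{Receivers in chain form}\label{sect:chain}

\subsection{Derivation}

Regard $V$ as a derivation. Call the receiver a {\it chain} if there is a smooth function $\varphi$ such that $\varphi,V\varphi,\dots,V^{k-1}\varphi$ depend on $x$ only (before the cutoff). Thus the source must act through $k$ integrations to reach $\varphi$. The chain is {\it observing at $z$} if the differentials of $V^j\varphi$, $j\ge0$, have rank $n$ at $z$. This is the usual observability rank condition.

The next theorem says that an observing chain concentrates the ensemble no more than its dimension forces it to.

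\begin{thm}\label{thm:proj}
Let the receiver be a chain that is observing in the limit. Let $\beta\in\R$, and let $\sigma_t\le\nu_t$ be measures such that $\sigma_t(B)\le e^{\beta t}r^k$ for every $r>0$ and every ball $B\subset\R^n$ of radius $r$. Then for each $\eps>0$,
\[
 \sigma_t\{(x,y):p_t(x)>e^{(\beta+\eps)t}\}\to0 .
\]
\end{thm}

We use the following case of \cite{GGW}, Theorem 2.1. Let $N>k$, let $\Gamma(\theta)=(\theta,\theta^2/2!,\dots,\theta^N/N!)$, and define $\Pi_\theta:\R^N\to\R^k$ by $\Pi_\theta v=(\langle v,\Gamma^{(i)}(\theta)\rangle)_{1\le i\le k}$. For each $\theta$ in a $\delta$-net of $[-1,1]$, tile $\R^N$ by boxes with sides $1$ along $\ker\Pi_\theta$ and sides $\delta$ orthogonal to it. Let ${\cal W}$ be a collection of these boxes. Let $\omega$ be a measure on the unit ball that gives each ball of radius $r$ mass at most $Mr^k$. If every point of its support lies in at least $c/\delta$ boxes of ${\cal W}$, then for each $\upsilon>0$ and all small $\delta$,
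\begin{equation}\label{eq:GGW}
 \#{\cal W}\ \ge\ c'\,\omega(\R^N)\,M^{-1}\delta^{-1-k+\upsilon},\qquad c'=c'(N,k,c,\upsilon)>0 .
\end{equation}
To reach this linear statement we replace orbits by Taylor polynomials on short time intervals, a device used for plane curves by Zahl\cite{Zahl}.

\pf Put $E_t=\{x:p_t(x)>e^{(\beta+\eps)t}\}$. Suppose that $\sigma_t(E_t\times\R^m)\ge c$ along a sequence of times, on which we may assume that $\nu_t$ converges. The observing points form an open set of full limit measure. Each of them has a neighborhood on which $z\mapsto(V^j\varphi(z))_{j\le N_0}$ is bi-Lipschitz for some $N_0\ge1$. Finitely many such neighborhoods carry all but $c/2$ of the mass of $\nu_t$ for large $t$. After passing to a subsequence, one of them, $Q$, has the property that the restriction $\sigma$ of $\sigma_t$ to $Q\cap(E_t\times\R^m)$ has mass at least some $c_0>0$.

{\it Scales.} Let $\delta=e^{-St}$. If the constant $S$ is large, (\ref{eq:crude}) gives $p_t\ge\frac12e^{(\beta+\eps)t}$ on the $\delta$-neighborhood of $E_t$. Hence
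\begin{equation}\label{eq:cover}
 E_t\ \mbox{is covered by}\ Ce^{-(\beta+\eps)t}\delta^{-k}\ \mbox{balls of radius}\ \delta .
\end{equation}
Let $\ell=e^{-\eps t/(2kN_0)}$, and fix $N>\max(N_0,k)$, independent of $t$, with $\ell^N\le\delta$.

{\it Returns to $E_t$.} Let $w=d\sigma/d\nu_t$, chosen so that $0\le w\le1$ and $w=0$ outside $E_t\times\R^m$. By the Cauchy--Schwarz inequality and two uses of Proposition~\ref{prop:time},
\[
 (c_0-C\ell)^2\le\int\Big(\int_0^1w(\phi_{\ell\theta}z)\,d\theta\Big)^2d\nu_t(z)
 \le\int_{-1}^1\sigma\{z:\psi_{\ell\theta}(z)\in E_t\}\,d\theta+C\ell .
\]
For the second inequality, expand the square and take one of the two time-shifted points as the variable of integration. So there is a compact $A\subset Q$, with $\sigma(A)\ge c$, such that each $z\in A$ satisfies $\psi_{\ell\theta}(z)\in E_t$ for a set of $\theta\in[-1,1]$ of measure at least $c$.

{\it Lifting.} Define $P(z)=(\ell^jV^j\varphi(z))_{0\le j<N}\in\R^N$. Multiplying $\varphi$ by a constant, we may assume $|P|\le1$ on $Q$. There $|P(z)-P(z')|\ge c\,\ell^{N_0}|z-z'|$. So the image $\omega$ of $\sigma|_A$ under $P$ satisfies the hypothesis on balls with
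\[
 M=Ce^{\beta t}\ell^{-kN_0}=Ce^{(\beta+\eps/2)t}.
\]
By Taylor's formula,
\[
 \Pi_\theta P(z)=\big(\ell^iV^i\varphi(\phi_{\ell\theta}z)\big)_{0\le i<k}+O(\ell^N)=\Psi(\psi_{\ell\theta}(z))+O(\delta).
\]
Here $\Psi=(\ell^iV^i\varphi)_{i<k}$ is a function of $x$ alone, because the receiver is a chain, and it is Lipschitz uniformly in $t$.

For each $\theta$ in the net, put into ${\cal W}$ the boxes containing a point $v$ of the unit ball with $\Pi_\theta v$ within $C\delta$ of $\Psi(E_t)$. Every point of $P(A)$ then lies in at least $c/\delta$ boxes. By (\ref{eq:cover}), $\#{\cal W}\le Ce^{-(\beta+\eps)t}\delta^{-1-k}$. For $\upsilon<\eps/(2S)$ this contradicts (\ref{eq:GGW}) when $t$ is large. \qed

\subsection{Properties}

Let $M_t(z)=\sup_{r>0}r^{-k}\nu_t(B(z,r))$. This function, related to the dimension profiles of Falconer and Howroyd\cite{FH}, depends on the receiver only through $k$.

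\begin{corollary}\label{cor:univ}
For a chain that is observing in the limit, $H(X_t)=-E\log M_t(Z_t)+o(t)$. Hence $\Tb_{Y\to X}-\kappa_X$ is the same, up to $o(1)$, for all such chains of the same length in a given system.
\end{corollary}
\pf On $\Omega$ we have $c\le M_t\le e^{Ct}$. The restriction of $\nu_t$ to $\{M_t\le2^{-k}e^{\beta t}\}$ satisfies the hypothesis of Theorem~\ref{thm:proj}. Using finitely many $\beta\in\eps\mathbb Z$, we find that $p_t(X_t)\le2^ke^{2\eps t}M_t(Z_t)$ with probability tending to one. Since $\log(p_t/M_t)\le Ct$, this gives the lower bound for $H(X_t)$.

Conversely, $M_t(x,y)\le Cp_t^*(x)$, where $p_t^*$ is the Hardy--Littlewood maximal function. The weak $L^1$ bound and (\ref{eq:crude}) show that its integral over a fixed ball is at most $Ct$. By Jensen's inequality, $E\log[p_t^*(X_t)/p_t(X_t)]\le\log(Ct)$. \qed

\subsection{Application---Oscillators and filters}

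Every scalar receiver is a chain. So is every equation $\xi^{(k)}=f(\xi,\dot\xi,\dots,\xi^{(k-1)},y)$, with $\varphi=\xi$; this includes pendulums and the Duffing and van der Pol oscillators under arbitrary forces. A R\"ossler oscillator forced through its third equation is a chain with $\varphi=u_2$. The Lorenz system
\begin{equation}\label{eq:lorenz}
 \dot y_1=10(y_2-y_1),\qquad \dot y_2=y_1(28-y_3)-y_2,\qquad \dot y_3=y_1y_2-\tfrac83y_3,
\end{equation}
when used as a receiver and forced through its first equation, is a chain with $\varphi=y_2^2+(y_3-28)^2$, since $V\varphi$ does not involve $y_1$. In all these examples the receiver may act back on the source.

The cascade (\ref{eq:filter}) is a chain with $\varphi=x_k$. The functions $V^j\varphi$ span the same linear space as $x_1,\dots,x_k$ together with $y_1$ and its time derivatives. If the source is (\ref{eq:lorenz}), the Jacobian of $(y_1,\dot y_1,\ddot y_1)$ with respect to $y$ is $-100y_1$. The cascade is then observing wherever $y_1\ne0$.

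\section{Attractors with an SRB measure}\label{sect:srb}

\subsection{Derivation}

We now assume that the ensemble follows typical orbits of one ergodic measure.

\medskip\noindent
{\bf (S)} There are an ergodic invariant probability measure $\mu$ on $\Omega$ and a random point $W$, with law absolutely continuous with respect to $\mu$, such that almost surely $|\phi_tZ_0-\phi_tW|\to0$ exponentially.
\medskip

This holds for every initial density in the basin of an Axiom A attractor\cite{BR}, and in a trapping neighborhood of the attractor of (\ref{eq:lorenz})\cite{Tucker,APPV,AM}. In both cases almost every orbit is generic for the SRB measure. It therefore enters an open set whose strong stable discs cross a family of center-unstable discs of positive measure. One obtains $W$ by choosing one of the latter at random, sliding to it along the stable disc, and flowing back. The law of $W$ is absolutely continuous because the stable holonomy is.

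Under (S), all limit points of $\nu_t$ are absolutely continuous with respect to $\mu$, by uniform integrability. Also $\kappa_X(t)$ tends to $\kappa_X=-\int\dv_xF\,d\mu$. We choose the unit of time so that $f=\phi_1$ and all its positive powers are ergodic; only countably many units are excluded.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the exponents of $\mu$, and $\Lambda_k=\lambda_1+\dots+\lambda_k$. We assume $\lambda_n<0$. Let $-\chi_1<\dots<-\chi_J<0$ be the distinct negative exponents, with multiplicities $d_j$, and let $d_0$ count the other exponents. Put $\chi=\chi_J$ and $\chi_{J+1}=0$. By the stable manifold theorem\cite{Ruelle}, the convergence in (S) has rate at least $\chi$.

We recall the results of Ledrappier and Young (\cite{LY}, Part II, Theorems C$'$ and F and sections 7 and 9), applied to $f^{-1}$. Let $W^j$ be the strong stable manifolds belonging to $-\chi_1,\dots,-\chi_j$. There are measurable partitions $\xi_j$ such that, for almost every $w$, the atom $\xi_j(w)$ is a neighborhood of $w$ in $W^j(w)$. The partitions $f^l\xi_j$ increase to the partition into points, and
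\begin{equation}\label{eq:LY}
 h_j:=H_\mu(f\xi_j|\xi_j)=\sum_{i\le j}\gamma_i\chi_i,\qquad 0\le\gamma_i\le d_i .
\end{equation}
The $\gamma_i$ are the partial dimensions, and $h_J$ is the entropy of $\mu$. Set $h_0=0$. The upper pointwise dimension of $\mu$ is almost everywhere at most
\[
 D=d_0+\gamma_1+\dots+\gamma_J ,
\]
and this number is what we call the dimension of the SRB measure. Define
\begin{equation}\label{eq:g}
 g(s)=\sum_{i=1}^n(\lambda_i+s)_+-\sum_{j=1}^J\gamma_j(\chi_j-s)_+,\qquad s\ge0 .
\end{equation}

\begin{prop}\label{prop:mass}
Assume (S), and let $s,\eps>0$. For all large $t$ there is an event ${\cal G}_t$ of probability at least $1-\eps$ such that
\[
 P({\cal G}_t\cap\{Z_t\in B\})\le e^{-(g(s)-\eps)t}
\]
for every ball $B$ of radius $e^{-st}$.
\end{prop}

Remark: For $s>\chi$ the ball is smaller than the distance from $Z_t$ to $\phi_tW$, so estimates for $\mu(B)$ do not apply. The first sum in (\ref{eq:g}) will come from the volume that reaches $B$ along one itinerary, and the second from the number of itineraries.

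\pf It suffices to prove the statement with $C\eps$ in place of $\eps$, where $\eps$ is small compared with $s$ and the gaps $\chi_j-\chi_{j+1}$. We may shift the origin of time by a fixed amount. We may also restrict $t$ to multiples of a fixed integer $L$, since the flow distorts balls by a bounded factor in bounded time.

{\it Step 1: Names.} Take Lyapunov inner products\cite{BP}. The Oseledets spaces are orthogonal for them, and $Df$ stretches vectors of exponent $\lambda$ by a factor between $e^{\lambda-\eps}$ and $e^{\lambda+\eps}$. Moreover $|v|\le\|v\|_w\le q(w)|v|$, where $q(f^{\pm1}w)\le e^\eps q(w)$. Choose $\Sigma=\{q\le q_0\}$ so that $P(f^lW\in\Sigma)\ge1-\eps$ for all $l$.

For small $\zeta>0$, let $U(w)$ be the Euclidean ball about $w$ of radius $2\zeta q_0/q(w)$. On it, $Df$ differs from $Df(w)$ by $O(\zeta q_0)$ in the Lyapunov norms. We take $\zeta q_0\le1/16$, and so small in terms of $\eps$ that the perturbation estimates in Steps 2 and 5 hold.

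Let $e^{C_0}$ be a Lipschitz constant of $f^{-1}$, and $R$ the return time to $\Sigma$ under $f^{-1}$. Since $R$ is integrable, Ma\~n\'e's lemma\cite{Mane} gives a countable partition ${\cal P}$ of finite entropy with ${\rm diam}\,{\cal P}(w)\le\zeta e^{-(C_0+\eps)R(w)}$ for almost every $w\in\Sigma$. The {\it name} of $w$ is the sequence ${\cal P}(f^lw)$, $0\le l\le t$.

Call a pair $(z,w)$, with $w$ typical for $\mu$, {\it admissible} if $w,f^tw\in\Sigma$ and
\[
 |f^lz-f^lw|\le\zeta e^{-\chi l/2}\qquad\mbox{for all}\ l\ge0 .
\]
After shifting the origin of time, $(Z_0,W)$ is admissible with probability at least $1-3\eps$.

Suppose two admissible pairs $(z,w)$ and $(z',w')$ have names that agree on $[a,t]$. For $l\in[a,t]$, going back from the first visit of the orbit of $w$ to $\Sigma$ at or after time $l$ gives $|f^lw'-f^lw|\le\zeta q_0/q(f^lw)$. Also $\zeta e^{-\chi l/2}\le\zeta q_0/q(f^lw)$, because $w\in\Sigma$. Therefore
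\begin{equation}\label{eq:charts}
 f^lz,\ f^lz'\in U(f^lw),\qquad a\le l\le t .
\end{equation}

{\it Step 2: Two orbits that end in $B$.} Suppose in addition that $f^tz,f^tz'\in B$. Fix $0\le j\le J$. Split each vector at $f^lw$ into a fast part, with exponents $-\chi_1,\dots,-\chi_j$, and a slow part. Call a vector {\it slow} if its slow part is at least as long as its fast part. For $j\ge1$ put $\alpha_j=\chi_j-2\eps$.

By (\ref{eq:charts}), $v_l=f^lz'-f^lz$ evolves by matrices close to $Df(f^lw)$. Once $v_l$ is slow it remains slow, and the length of its slow part is multiplied at each step by at least $e^{-\chi_{j+1}-2\eps}$. Until then, the length of its fast part is multiplied by at most $e^{-\alpha_j}$. Since $\|v_a\|\le1/4$ and $\|v_t\|\le2q_0e^{-st}$,
\begin{equation}\label{eq:cone}
 |v_l|\le\tfrac12e^{-\alpha_j(l-a)}+4q_0e^{(\chi_{j+1}+2\eps)(t-l)-st},\qquad a\le l\le t .
\end{equation}
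The first term is absent if $j=0$. Let $j(a)$ be the least $j$ with $\chi_{j+1}(t-a)\le(s-3\eps)t$. For $j=j(a)$ the second term is at most $4q_0e^{-\eps t}$.

{\it Step 3: Extending a name backward.} The {\it block} of $w$ is $({\cal P}(f^{-l}w))_{1\le l\le L}$. For $j\ge1$, the information of the block given $\xi_j$ is at most that of $f^L\xi_j$ given $\xi_j$, plus that of the block given $f^L\xi_j$. The former is $Lh_j+o(L)$ almost everywhere, by the ergodic theorem. The latter has mean at most $\sum_{l<L}H_\mu({\cal P}|f^l\xi_j)=o(L)$. So, on a set of measure tending to one as $L\to\infty$, the conditional probability of the block given $\xi_j$ is at least $e^{-L(h_j+\eps)}$.

Let $S_j(w)$ be the set of $w'$ satisfying
\begin{equation}\label{eq:close}
 |f^lw'-f^lw|\le e^{-\alpha_jl}
\end{equation}
for all $l\ge0$. By the stable manifold theorem, these inequalities force $w'\in\xi_j(w)$ if their right sides are multiplied by a small constant depending on $w$. By recurrence, $S_j(w)\subset(f^{-l}\xi_j)(w)$ for all large $l$. Replacing $\xi_j$ by $f^{-l}\xi_j$ before choosing $L$, we may assume that $S_j(w)\subset\xi_j(w)$ outside a set of arbitrarily small measure.

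Let ${\cal I}(w)=-\log\mu({\cal P}(w))$, an integrable function. By Lusin's theorem we can choose $L\ge1/\eps$ and a compact $K$ on which the block is locally constant and the two preceding properties hold for every $j\ge1$. We take $\mu(K^c)$ so small that the integral of ${\cal I}$ over any set of that measure is less than $\eps$.

We claim that there is an $l_0$ with the following property. For $w\in K$, the points $w'\in K$ that satisfy (\ref{eq:close}) for $0\le l\le l_0$ have at most $e^{L(h_j+\eps)}$ different blocks. Otherwise let $l_0\to\infty$ and take limits in $K$. This gives more than $e^{L(h_j+\eps)}$ points with distinct blocks in one set $K\cap S_j(w)$, $w\in K$. They lie in a single atom of $\xi_j$, and the conditional probabilities of their blocks add up to more than one, which is impossible. For $j=0$ we need only that sufficiently close points of $K$ have the same block.

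{\it Step 4: Counting names.} Divide $[0,t)$ into intervals $[a-L,a)$, where $a$ is a multiple of $L$. Call such an interval {\it regular} for $w$ if $f^aw\in K$ and $\sqrt t\le a\le t-\sqrt t$. Call the integers of $[0,t]$ outside the regular intervals {\it irregular}. By the ergodic theorem for $f$ and $f^L$, with probability tending to one,
\begin{equation}\label{eq:irr}
 \sum_{l\ {\rm irregular}}{\cal I}(f^lW)\le2\eps t .
\end{equation}
Let ${\cal G}_t$ be the event that $(Z_0,W)$ is admissible and (\ref{eq:irr}) holds.

We count the names of $W$ that occur on ${\cal G}_t\cap\{Z_t\in B\}$. First fix the set of regular intervals, in one of at most $2^{t/L}\le e^{\eps t}$ ways. Let $[a-L,a)$ be regular, and consider two pairs whose names agree on $[a,t]$. By (\ref{eq:cone}) and admissibility, if $t$ is large, $f^aw$ and $f^aw'$ satisfy (\ref{eq:close}) for $l\le l_0$ with $j=j(a)$. If $j(a)=0$, their distance tends to zero. By Step 3, a name given on $[a,t]$ has at most $e^{L(h_{j(a)}+\eps)}$ extensions to $[a-L,t]$.

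Give each name $(P_l)$ that occurs the weight
\[
 \prod_{[a-L,a)\ {\rm regular}}e^{-L(h_{j(a)}+\eps)}\prod_{l\ {\rm irregular}}\mu(P_l).
\]
Summing over the earliest symbols first, with the later ones fixed, shows that the weights add up to at most one. By (\ref{eq:irr}), each weight is at least $\exp(-L\sum_ah_{j(a)}-3\eps t)$. Now $j(a)\ge i$ exactly when $a<t(1-(s-3\eps)/\chi_i)$. So (\ref{eq:LY}) gives $L\sum_ah_{j(a)}\le t\sum_i\gamma_i(\chi_i-s+3\eps)_+$. In total, the number of names is at most
\begin{equation}\label{eq:count}
 \exp\Big(t\sum_i\gamma_i(\chi_i-s)_++C\eps t\Big).
\end{equation}

{\it Step 5: The volume of one name.} Fix an admissible $(z,w)$ with a given name. By (\ref{eq:charts}), all relevant initial points with this name lie in
\[
 A=\{z':f^lz'\in U(f^lw)\ \mbox{for}\ 0\le l\le t,\ \ f^tz'\in B\}.
\]
Take the slow space to be that of the exponents greater than $-s$, and let $d$ be its dimension. Slice $A$ by affine planes parallel to it. By the argument of Step 2, differences and tangent vectors within a slice remain slow. So the map from a slice to the slow part of $f^tz'-f^tw$ is injective.

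At each step the tangent plane is a graph of slope at most one over the slow space. The induced map on slow parts is thus close to $Df(f^lw)$. Hence the map of the slice has Jacobian at least $e^{(\Lambda_d-2n\eps)t}$ in the Lyapunov norms, with $\Lambda_0=0$. Its image has diameter at most $2q_0e^{-st}$. By Fubini's theorem, the volume of $A$ is at most a constant times $\exp(-t\sum_i(\lambda_i+s)_++2n\eps t)$. Multiply by $\sup\rho_0$ and by (\ref{eq:count}). \qed

Since $Ce^{nst}$ balls cover $\Omega$, the proposition implies $g(s)\le ns$, and so $g(0)\le0$. Ruelle's inequality gives $g(0)\ge0$. Thus (S) implies Pesin's formula $\sum_j\gamma_j\chi_j=\sum_i(\lambda_i)_+$, which characterizes SRB measures\cite{LY}. It allows us to write
\begin{equation}\label{eq:g2}
 g(s)=Ds+\sum_j(d_j-\gamma_j)(s-\chi_j)_+ .
\end{equation}

The estimate in the other direction holds for every receiver. It uses the covering argument of \cite{DO,Led}.

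\begin{prop}\label{prop:upper}
Under (S), $\limsup H(X_t)/t\le\Theta_k:=\min\{0,\ (D-k)\chi,\ \Lambda_k\}$.
\end{prop}
\pf The bound $0$ is clear. Fix $s>0$ and let $[Z_t]$ be the grid cube of side $r_t=e^{-st}$ that contains $Z_t$. Then
\begin{equation}\label{eq:quant}
 H(X_t)\le H([Z_t])-kst .
\end{equation}

First let $s<\chi$ and $D'>D$. The set $\{w:\mu(B(w,r_t))\ge r_t^{D'}\}$ has measure tending to one, and it is covered by $r_t^{-D'}$ balls of radius $2r_t$. With probability tending to one, $\phi_tW$ lies in this set and $|Z_t-\phi_tW|\le r_t$. So $H([Z_t])\le D'st+o(t)$. Letting $s\to\chi$ and $D'\to D$ gives the second bound.

For the third we may assume $\lambda_k<0$, and we take $s=-\lambda_k$. Fix an integer $L$. Let $\Phi_L(z)=\sum_i\log^+(e^{sL}\varsigma_i)$, where the $\varsigma_i$ are the singular values of $D\phi_L(z)$. For large $t$, the image under $\phi_L$ of a cube of side $r_t$ containing $z$ meets at most $C_ne^{\Phi_L(z)}$ cubes of side $r_{t+L}$, where $C_n$ depends only on $n$. Therefore
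\[
 H([Z_{t+L}])\le H([Z_t])+E\Phi_L(Z_t)+\log C_n .
\]
Sum over multiples of $L$ and use (S). Then let $L\to\infty$; by Oseledets' theorem, $L^{-1}\int\Phi_L\,d\mu\to\sum_i(\lambda_i+s)_+=\Lambda_k+ks$. Conclude by (\ref{eq:quant}). \qed

The Kaplan--Yorke dimension\cite{KY} is $D_{KY}=i+\Lambda_i/|\lambda_{i+1}|$, where $i$ is the largest index with $\Lambda_i\ge0$, and $D_{KY}=n$ if $i=n$.

\begin{thm}\label{thm:main}
Assume (S) with $\lambda_n<0$, and let the receiver be a chain that is observing at $\mu$-almost every point. Then
\begin{equation}\label{eq:bounds}
 \kappa_X+\min_{s\ge0}\,[g(s)-ks]\ \le\ \liminf\Tb_{Y\to X}\ \le\ \limsup\Tb_{Y\to X}\ \le\ \kappa_X+\Theta_k .
\end{equation}
The two ends agree, so that $\Tb_{Y\to X}\to\kappa_X+\Theta_k$, in each of the following cases:

(i) $k\le D$, and then $\Theta_k=0$;

(ii) there are at most two distinct negative exponents;

(iii) $D=D_{KY}$, and then $\Theta_k=\min\{0,\Lambda_k\}$.
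\end{thm}
\pf The upper bound follows from (\ref{eq:avg}) and Proposition~\ref{prop:upper}. Let $-\beta\le0$ be the minimum on the left, and fix $\eps>0$. Since $n>k$, (\ref{eq:crude}) gives an $S$ such that $\nu_t(B)\le r^k$ for balls of radius $r\le e^{-St}$.

Apply Proposition~\ref{prop:mass} to the finitely many $s\in\eps\mathbb Z\cap(0,S+\eps]$, with errors so small that the intersection of the events has probability at least $1-\eps$. Let $\sigma_t$ be the law of $Z_t$ restricted to that intersection. For every radius $r$,
\[
 \sigma_t(B)\le e^{(\beta+(k+1)\eps)t}r^k .
\]
By Theorem~\ref{thm:proj}, $\log p_t(X_t)\le(\beta+(k+2)\eps)t$ with probability at least $1-2\eps$ for large $t$. On the remaining event $\log p_t\le Ct$. Thus $H(X_t)\ge-(\beta+C\eps)t$, which proves (\ref{eq:bounds}).

In case (i), (\ref{eq:g2}) gives $g(s)\ge ks$, so $\beta=0$. For the other cases note that $g(s)-ks$ is convex and piecewise linear, with final slope $n-k>0$. Its minimum is therefore attained at $0$ or at some $\chi_j$. At any $s$ for which the second sum in (\ref{eq:g}) vanishes, $g(s)-ks\ge\Lambda_k$.

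In case (ii) the candidates are $0$, $\chi$ and $\chi_1$. The corresponding values are $0$, $(D-k)\chi$, and at least $\Lambda_k$.

In case (iii), observe that $D_{KY}$ is the maximum of $d_0+\sum\gamma_j$ subject to $0\le\gamma_j\le d_j$ and Pesin's formula. It is attained only by filling the weakest contractions first. So there is a $j_*$ with $\gamma_j=d_j$ for $j>j_*$ and $\gamma_j=0$ for $j<j_*$. Then $g(s)-ks$ is linear on $[0,\chi_{j_*}]$, and it is at least $\Lambda_k$ for $s\ge\chi_{j_*}$. Hence $-\beta\ge\min\{0,\Lambda_k\}\ge\Theta_k$. \qed

\subsection{Properties}

\begin{corollary}\label{cor:threshold}
{\bf (Dimension threshold)} Under the hypotheses of Theorem~\ref{thm:main}, and without assuming (ii) or (iii), $\Tb_{Y\to X}\to\kappa_X$ if and only if $k\le D$.
\end{corollary}
\pf One direction is (i). If $k>D$, then $\Theta_k\le(D-k)\chi<0$. \qed

In each case of the theorem the limit is the same for all initial densities attracted to $\mu$ in the sense of (S). Case (ii) includes every such system with $n\le4$ and a positive exponent, since the direction of motion then has exponent zero. Case (iii) is conjectured to be typical\cite{KY}, and it can sometimes be checked directly.

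\subsection{Application---The Lorenz attractor seen through a filter}

Let the Lorenz system (\ref{eq:lorenz}) drive the cascade (\ref{eq:filter}), with the source started in a trapping neighborhood of its attractor. The Lorenz exponents are $\lambda_L>0$, $0$ and $-\chi_L$, with $\chi_L=\lambda_L+41/3$ (numerically $\chi_L\approx14.6$).

\begin{corollary}
If $k\le2$, then $\Tb_{Y\to X}\to a_1+\dots+a_k$. If $k\ge3$ and all $a_i>\chi_L$, then
\[
 \Tb_{Y\to X}\to a_{(1)}+a_{(2)}+a_{(3)}-\frac{41}3,
\]
where $a_{(1)},a_{(2)},a_{(3)}$ are the three largest rates.
\end{corollary}
\pf The cascade contracts uniformly. So (S) passes from the source to the whole system, with $\mu$ carried by a graph over the Lorenz attractor. The exponents are those of the source together with the $-a_i$, and $\kappa_X=\sum a_i$.

An orbit of the source that stays in the plane $y_1=0$ tends to the origin, and every other orbit meets that plane at isolated times. So the plane has measure zero, and the chain is observing almost everywhere. Since $D\ge d_0=2$, the first claim is case (i).

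For the second, the manifolds $W^j$ with $j<J$ lie in fibers $y={\rm const}$, each of which meets the graph in at most one point. Thus $h_j=0$ and $\gamma_j=0$ for $j<J$, and $D=D_{KY}$. Finally, $-\Lambda_k$ is $41/3$ plus the sum of the $k-3$ smallest rates. Apply case (iii). \qed

For example, with all rates equal to $a>\chi_L$, the limits for $k=1,2,3,4,\dots$ are $a$, $2a$, $3a-41/3$, $3a-41/3,\dots$. The dissipation of the receiver grows without bound, but the flow saturates. Its limit is unchanged if $y_1$ in (\ref{eq:filter}) is multiplied by any nonzero constant, so it detects the coupling without measuring its strength.

\section{Summary}\label{sect:summary}

We have studied the time average of the Liang--Kleeman flow for smooth deterministic systems with bounded trajectories. For one-way coupling and a receiver that is controllable in the limit,
\[
 \kappa_X/k-o(1)\le\Tb_{Y\to X}\le\kappa_X+o(1),
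\]
and both constants are sharp. Within this class, if $\kappa_X$ converges, the average flow tends to zero exactly when the receiver preserves volume on average. For a scalar receiver the two bounds coincide and feedback is allowed, which settles the R\"ossler question of \cite{Liang16}.

For an observing chain and an ensemble satisfying (S) with a negative exponent, the average flow tends to $\kappa_X$ exactly when $k\le D$. If $k>D$, and either there are at most two distinct negative exponents or $D=D_{KY}$, it tends to
\[
 \kappa_X+\min\{(D-k)\chi,\ \lambda_1+\dots+\lambda_k\}.
\]

Three matters remain open. When $k>D$, $D<D_{KY}$ and there are at least three distinct negative exponents, we have only the bounds (\ref{eq:bounds}), and we do not know that the limit exists. For receivers that are not chains we have bounds but no formula. Finally, when several sources act on one receiver, our results describe their combined flow and not its division among them.

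\end{document}
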